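# Negatively Dependent Rounding with Bounded Makespan on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time randomized rounding algorithm for unrelated parallel machines with two properties. On each machine, every supermodular function of the assigned jobs has expectation at most its expectation under independent rounding. If all fractional loads and all processing times in the support are at most $T$, the makespan is at most $4T$ with probability one. A variant bounds each load by $1+\epsilon$ times its fractional value plus $K(\epsilon)$ times the machine's largest job in the support, for any fixed $\epsilon>0$. Some loss is unavoidable: even pairwise negative correlation can force makespan arbitrarily close to $5T/2$, and a purely additive guarantee must allow $\Omega(\sqrt{\log m})$ jobs on $m$ machines. The first bound refutes the lemma behind the $(3/2,2)$-approximation for weighted completion time and makespan stated by Kumar, Marathe, Parthasarathy and Srinivasan. We obtain a deterministic $(3/2,4)$-approximation; whether $(3/2,2)$ is achievable remains open.

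## 1 Introduction

In scheduling on *unrelated parallel machines*, we have a set $J$ of $n$ jobs and a set $M$ of $m$ machines, and job $j$ takes time $p_{i,j}\ge0$ on machine $i$. Most approximation algorithms for this model round a *fractional assignment*: a vector $x\ge0$ with $\sum_i x_{i,j}=1$ for all $j$. We write $x_i=(x_{i,j})_{j\in J}$ and
$$t_i=\sum_j p_{i,j}x_{i,j},\qquad P_i=\max\{p_{i,j}:x_{i,j}>0\},$$
with $P_i=0$ if $x_i=0$. In the rounded assignment, $S_i$ is the set of jobs on machine $i$ and $L_i$ is its load.

There are two classical ways to round. The method of Lenstra, Shmoys & Tardos [15] and Shmoys & Tardos [18] always gives $L_i\le t_i+P_i$, but does not control which jobs end up together. Independent rounding [17] sends each job $j$ to machine $i$ with probability $x_{i,j}$. It handles nonlinear objectives such as weighted completion time [19], but its makespan can be too large by a factor of order $\log m/\log\log m$. Kumar, Marathe, Parthasarathy & Srinivasan [14] set out to obtain the benefits of both from one algorithm. We ask how far this can go: can a rounding with bounded makespan match independent rounding on *all* supermodular machine costs at once?

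Recall that $f:2^J\to\mathbb R$ is *supermodular* if $f(S+a+b)-f(S+a)-f(S+b)+f(S)\ge0$ for all $S$ and all distinct $a,b\notin S$. Its *multilinear extension* $F(y)$ is the expectation of $f$ on a set that contains each $j$ independently with probability $y_j$. We call a random assignment an *NSD rounding* of $x$ if
$$\mathbf E[f(S_i)]\le F(x_i)\quad\text{for every machine } i\text{ and every supermodular } f. \tag{1}$$
This is the negative supermodular dependence of Hu [12], imposed on each machine. Applied to linear functions, (1) gives $\Pr[j\in S_i]=x_{i,j}$. Our main result is the following.

**Theorem 1.1** *Given any fractional assignment $x$, we can sample in polynomial time an NSD rounding that has either desired one of the following guarantees with probability one.*

*(a) For all $i$, the load of machine $i$ without its two largest jobs is at most $2t_i$. In particular, $L_i\le2t_i+2P_i$.*

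*(b) For all $i$, $L_i\le(1+\epsilon)t_i+K(\epsilon)P_i$. Here $\epsilon>0$ is any fixed constant, and $K(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$.*

Thus a guarantee for the expected sum of supermodular machine costs under independent rounding holds unchanged together with makespan $4T$. We only need the fractional solution to satisfy the usual constraints $t_i\le T$ and $P_i\le T$. We now describe two applications and two limitations.

**(i) Weighted completion time and makespan.** Suppose some schedule has weighted completion time at most $C$ and makespan at most $T$. We deterministically construct one with values at most $(3C/2,4T)$. For comparison, weighted completion time alone can be approximated below $3/2$ [4, 16], and the best ratio we know in the literature is $1.3168+\epsilon$ [22]. Combining that algorithm with [15] by the truncation method of [21, 2] reaches $3C/2$ at makespan about $6.2T$.

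**(ii) Many objectives at once.** The rounding does not look at the objective. Under any fixed processing orders, every convex nondecreasing cost of each job's completion time is, in expectation, at most what independent rounding gives. Chernoff bounds hold on every machine. Monotone submodular welfare subject to makespan $T$ can be approximated within $1-1/e-\epsilon$, with all jobs assigned and makespan at most $4T$.

**(iii) The factor two is incompatible with negative correlation.** For every $\beta<5/2$, there is a fractional assignment with $t_i,P_i\le T$ for which every marginal-preserving rounding of makespan at most $\beta T$ positively correlates two jobs on a machine.

This affects [14], whose Theorem 3.2 states the pair $(3C/2,2T)$. Its proof rests on Lemma 3.1 of that paper, which we show is false and cannot be restored by changing the rounding. We do not recover the pair $(3/2,2)$, and we do not rule out obtaining it by another method.

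**(iv) A constant additive error is impossible.** There are instances with $P_i\le1$ on which every NSD rounding has, with positive probability, some $L_i\ge t_i+\Omega(\sqrt{\log m})$. So Theorem 1.1(b) fails for $\epsilon=0$.

The closest earlier rounding theorems are those of Gandhi *et al.* [11] and Bansal [3]. The first gives negative correlation at each vertex of a bipartite graph while preserving degrees. It controls the number of jobs on a machine rather than its load. The second gives load $t_i+O(\max_{i,j}p_{i,j})$ together with concentration for all linear functions, including those that involve several machines. It loses a constant factor in the variance, so it does not carry over the ratios of independent rounding. To our knowledge, no earlier rounding for unrelated machines combines makespan $O(T)$ with exact marginals and even pairwise negative correlation on every machine.

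**Our approach in brief.** As in [14], we repeatedly take a mean-zero step in the null space of a linear system. We require each step to increase at most one variable and decrease at most one variable on each machine, which yields (1). For unit sizes, any cycle of the support graph supplies such a step. For unrelated sizes, a cycle usually cannot preserve all the loads along it.

Our main observation is that suitable steps exist as long as some job is split among three or more machines. The remaining jobs are split between two machines each. The machine holding at least half of such a job can afford all of it, so the other machine may decide where it goes. To replace the factor $2$ by $1+\epsilon$, we decompose the graph of these jobs into simple paths and cycles that are nearly balanced at every machine.

Section 2 presents the algorithm and proves Theorem 1.1. Sections 3 and 4 give the applications, and Section 3 also examines the argument of [14]. Section 5 proves the lower bounds, and we conclude in Section 6. The graph decomposition is proved in the Appendix.

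## 2 The Main Rounding Algorithm, and a Refinement

Throughout, $x$ denotes the current fractional assignment, while $t_i$ and $P_i$ refer to the input. An *edge* is a pair $(i,j)$ with $0<x_{i,j}<1$. A *direction* is a nonzero vector $r$ supported on the edges, with $\sum_i r_{i,j}=0$ for every job $j$. It is *clean* if on each machine it has at most one positive entry and at most one negative entry.

A *step* along $r$, with lengths $\alpha,\beta>0$, moves to $x+\alpha r$ with probability $\beta/(\alpha+\beta)$ and to $x-\beta r$ otherwise. Both points must lie in $[0,1]^{M\times J}$. The step is *full* if $\alpha$ and $\beta$ are as large as possible; this is the procedure RandStep of [14]. A full step removes at least one edge.

The next lemma is the concavity argument of pipage rounding [1, 20, 5, 6], applied to one machine at a time.

**Lemma 2.1** *Suppose an algorithm reaches an integral assignment by a bounded number of steps along clean directions. (i) Its output is an NSD rounding. (ii) Let $f_1,\dots,f_m$ be supermodular, with multilinear extensions $F_1,\dots,F_m$. If each step instead picks the outcome with the smaller value of $\sum_iF_i(x_i)$, then $\sum_if_i(S_i)$ is at most the initial value of this sum.*

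**Proof:** The multilinear extension $F$ of a supermodular function has $\partial^2F/\partial y_a^2=0$ and $\partial^2F/\partial y_a\partial y_b\ge0$. A clean direction has $r_{i,a}r_{i,b}\le0$ for $a\ne b$. Hence $s\mapsto F(x_i+sr_i)$ is concave. Each step has mean zero, so by Jensen's inequality it does not increase $F(x_i)$ in expectation. Since $F$ equals $f$ at integral points, both parts follow. □

For two edges $(i,a)$ and $(i,b)$, define their *swap* to be the vector with entry $p_{i,b}$ at $(i,a)$, entry $-p_{i,a}$ at $(i,b)$, and zeros elsewhere. If both sizes are zero, use the entries $1$ and $-1$. A swap is nonzero and does not change the load of $i$.

### 2.1 The basic algorithm CleanRound

The algorithm has two phases.

**Phase 1.** Let $U$ be the current set of jobs with at least three edges. A machine is *protected* if it has at least two edges into $U$. A nonempty set $S\subseteq U$ is *closed* if no protected machine has exactly one edge into $S$. Thus $U$ itself is closed whenever it is nonempty. Let $N(S)$ be the set of machines with an edge into $S$.

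Closed sets are analogous to the stopping sets of coding theory [7], and the following proof uses the usual peeling order.

**Lemma 2.2** *If $S$ is an inclusion-minimal closed set, then $|N(S)|\ge|S|+1$.*

**Proof:** Let $s=|S|$. If $s=1$, then $|N(S)|\ge3$. Otherwise, order the jobs of $S$ as follows. Choose $j_1$ arbitrarily. For $k=2,\dots,s$, the set $S\setminus\{j_1,\dots,j_{k-1}\}$ is not closed, so some machine $i_k$ has exactly one edge into it. Let $j_k$ be the job on that edge.

Machine $i_k$ has an edge to $j_k$ and none to any later job. Hence $i_2,\dots,i_{s-1}$ are distinct, and none of them has an edge to $j_s$. Since $j_s$ has at least three edges, $|N(S)|\ge(s-2)+3$. □

While $U\ne\emptyset$, we find a minimal closed set $S$ and choose one vector $d_i$ for each $i\in N(S)$:

- If $i$ is protected, it has at least two edges into $S$, and $d_i$ is the swap of any two of them.
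- Otherwise, $i$ has exactly one edge into $U$, and $d_i$ is the unit vector on that edge.

Consider $r=\sum_{i\in N(S)}\lambda_id_i$. The conditions $\sum_ir_{i,j}=0$ for $j\in S$ are $|S|$ homogeneous equations in the $\lambda_i$. By Lemma 2.2 they have a nonzero solution. The $d_i$ have disjoint supports, so $r$ is a clean direction, and it preserves the load of every protected machine. We take a full step along $r$.

Edges into $U$ can only disappear, so an unprotected machine stays unprotected. When machine $i$ is first unprotected, it has at most one edge into $U$. We call that edge, if it exists, *exceptional*. The load of $i$ equals $t_i$ at that moment, and for the rest of Phase 1 only the exceptional variable can change on $i$. This proves the following.

**Lemma 2.3** *At the end of Phase 1, the non-exceptional variables of machine $i$ carry fractional load at most $t_i$. Its total fractional load is at most $t_i+P_i$.*

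**Phase 2.** Every unassigned job now has exactly two edges, whose values sum to one. Choose one with value at least $1/2$ as the job's *home edge*. Call the other a *guest edge*, unless it is exceptional. These labels do not change afterwards.

While some machine $i$ has two guest edges $(i,a)$ and $(i,b)$, we form their swap, put the opposite entries on the home edges of $a$ and $b$, and take a full step. This direction is clean: neither home edge is on $i$, and if both are on one machine, their entries do not have the same sign.

When no machine has two guest edges left, we round each remaining job by a full step on its own two edges. These directions are also clean.

**Proof of Theorem 1.1(a):** The output is an NSD rounding by Lemma 2.1. Fix a machine $i$, and consider its non-exceptional variables at the start of Phase 2. Let $\ell$, $h$ and $g$ be the fractional loads of those that are integral, home edges and guest edges, respectively. By Lemma 2.3, $\ell+h+g\le t_i$.

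The home edges start with value at least $1/2$, so their jobs have total size at most $2h$ on $i$. Until the final individual roundings, the guest variables of $i$ change only through swaps on $i$. Their load therefore remains $g$, and at most one of them remains fractional. Apart from that job and the exceptional job, the final load is at most $\ell+2h+g\le2t_i$.

There are at most $mn$ steps. To test whether a set contains a closed subset, repeatedly delete any job that is the only neighbor in the set of some protected machine. No closed subset contains a deleted job, and a nonempty remainder is closed. Applying this test after each single-job deletion finds a minimal closed set in polynomial time. Finally, directions can be taken integral and of polynomial bit-length, and a full step multiplies the common denominator of $x$ by at most one entry of the direction. So all numbers have polynomial length. □

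### 2.2 Reducing the multiplicative factor to $1+\epsilon$

The factor $2$ comes from jobs that are split almost evenly. We view such jobs as the edges of a loopless multigraph on the machines, in which edge $e$ has size $p_{v,e}$ at its endpoint $v$.

A *piece* is a simple path or a simple cycle; two parallel edges count as a cycle. The *imbalance* of a piece at $v$ is $|p_{v,e}-p_{v,e'}|$ if the piece has two edges $e,e'$ at $v$. It is $p_{v,e}$ if the piece has just one edge $e$ at $v$, and zero if it has none. We prove the following in the Appendix.

**Lemma 2.4** *For every $\delta\in(0,1)$ there is a $K_\delta=2^{\mathrm{poly}(1/\delta)}$ with the following property. Suppose a loopless multigraph has sizes $p_{v,e}\in[0,P_v]$, and let $W_v=\sum_{e\ni v}p_{v,e}$. Then its edges can be partitioned into pieces whose total imbalance at each $v$ is at most $\delta W_v+K_\delta P_v$. For fixed $\delta$, this takes polynomial time.*

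We use this lemma to round one binary digit at a time, as in [8].

**Proof of Theorem 1.1(b):** Let $b\ge1$ be the smallest integer for which $\eta=2^{-b}$ satisfies $e^{2\eta}\le1+\epsilon$, and let $\delta=\eta/(2b)$. Run Phase 1. Call an unassigned job *lopsided* if one of its values is at least $1-\eta$, and *balanced* otherwise. On machine $i$, let $\ell$, $v$ and $w$ be the fractional loads of the assigned, lopsided and balanced jobs. By Lemma 2.3, $\ell+v+w\le t_i+P_i$.

Run Phase 2 on the lopsided jobs only. Their home edges start with value at least $1-\eta$. By the argument for part (a), these jobs contribute at most $v/(1-\eta)+2P_i\le e^{2\eta}v+2P_i$ to the final load.

Next, move each balanced job to a neighboring multiple of $\eta^2=2^{-2b}$, by a step on its own two edges if necessary. Both of its values exceed $\eta$, so neither grows by more than a factor $1+\eta$.

Now perform the following for $k=2b,2b-1,\dots,1$. All values are multiples of $2^{-k}$. Apply Lemma 2.4 to the multigraph of jobs whose two values are odd multiples of $2^{-k}$. For each piece, choose one of its two consistent orientations uniformly at random, and move $2^{-k}$ of each of its jobs from the tail to the head. Since the piece is simple, this is a step along a clean direction. Afterwards all values are multiples of $2^{-k+1}$.

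In iteration $k$, the load of machine $i$ grows by at most $2^{-k}(\delta W_i+K_\delta P_i)$. Moreover, $2^{-k}W_i$ is at most the current load of the balanced jobs on $i$. Their final load is therefore at most
$$(1+\delta)^{2b}\big((1+\eta)w+K_\delta P_i\big)\le e^{2\eta}w+2K_\delta P_i.$$
Adding the three contributions and using $e^{2\eta}\le3$, we get
$$L_i\le e^{2\eta}(t_i+P_i)+(2+2K_\delta)P_i\le(1+\epsilon)t_i+(5+2K_\delta)P_i.$$
All directions were clean, so Lemma 2.1 completes the proof. □

Both load bounds hold for every sequence of outcomes. They therefore also hold for the deterministic version in Lemma 2.1(ii), which runs in polynomial time whenever the $F_i$ can be evaluated in polynomial time.

## 3 Weighted Completion Time and Makespan

Let the processing times and the weights $w_j$ be nonnegative integers. On machine $i$, it is optimal to process jobs in non-increasing order of $w_j/p_{i,j}$; denote this order by $\prec_i$. Define
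$$A(x)=\sum_{i,j}w_jp_{i,j}x_{i,j},\qquad\Phi_i(x)=\sum_{k\prec_ij}w_jp_{i,k}x_{i,j}x_{i,k}.$$
The weighted completion time of an integral assignment is $A(x)+\sum_i\Phi_i(x)$. This polynomial is multilinear and its quadratic coefficients are nonnegative. It is thus a sum of multilinear extensions of supermodular machine costs.

**Theorem 3.1** *Given integers $C$ and $T$, a deterministic polynomial-time algorithm either certifies that no schedule has weighted completion time at most $C$ and makespan at most $T$, or finds a schedule with values at most $(3C/2,4T)$.*

**Proof:** We use Skutella's relaxation [19] with the makespan constraints added, as in [14]. Minimize $z$ over fractional assignments subject to $t_i\le T$, to $x_{i,j}=0$ whenever $p_{i,j}>T$, and to
$$z\ge A(x),\qquad z\ge\frac12A(x)+\frac12\sum_{i,j}w_jp_{i,j}x_{i,j}^2+\sum_i\Phi_i(x).$$
Every schedule meeting both targets is feasible with $z=C$. The program is convex [19], so we can solve it to additive error $1/4$. If it is infeasible, or the value found exceeds $C+1/4$, then no such schedule exists.

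Otherwise, adding half of the first inequality to the second gives
$$A(x)+\sum_i\Phi_i(x)\le\frac{3z}2\le\frac{3C}2+\frac38.$$
The deterministic version of CleanRound returns a schedule of at most this cost and makespan at most $4T$. Its cost is an integer, and hence is at most $3C/2$. □

**The argument of Kumar *et al.*** Lemma 3.1 of [14] asserts that no iteration of their algorithm SchedRound increases $\Phi_i$ in expectation. The proof perturbs the weights until all jobs of nonzero weight have the same ratio $w_j/p_{i,j}$, and discards the jobs of weight zero. Its equation (12) then treats the load of the remaining jobs as invariant. But the algorithm preserves only the load of *all* jobs, including the discarded ones.

The failure occurs on a small instance. Take two machines and $2k$ jobs of unit size on both, with $k\ge4$ even. Give $k$ jobs weight one and the others weight zero. The targets $T=k$ and $C=k(k+2)/4$ are feasible, and $x\equiv1/2$ is optimal for the relaxation by convexity and symmetry.

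SchedRound may use any load-preserving direction here. One such direction moves all weight-one jobs toward machine 1 and all weight-zero jobs toward machine 2, at equal rates. A full step along it puts all weight-one jobs on one machine, at cost $k(k+1)/2$. The ratio to $C$ is $2(k+1)/(k+2)>3/2$.

Theorem 5.1 below shows that a better choice of directions cannot restore the lemma. The results of [14] that do not involve weighted completion time do not use this lemma.

## 4 Multi-criteria Guarantees

The following properties hold for one and the same random schedule.

**Theorem 4.1** *Suppose $t_i,P_i\le T$ for all $i$. The output of CleanRound has makespan at most $4T$ and satisfies the following.*

1. *Fix a processing order on each machine. Let $C_j$ be the completion time of job $j$, and let $C_j'$ be its completion time under independent rounding with the same orders. Then $\mathbf E[g(C_j)]\le\mathbf E[g(C_j')]$ for every $j$ and every convex nondecreasing $g$.*

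2. *For every machine $i$, all $a_j\ge0$ and every convex $g$, the expectation of $g(\sum_{j\in S_i}a_j)$ is at most its value under independent rounding. In particular, the upper and lower Chernoff bounds hold for $\sum_{j\in S_i}a_j$.*

3. *For every $q\ge1$ and every $T_q$ with $\sum_it_i^q\le T_q^q$ and $\sum_{i,j}x_{i,j}p_{i,j}^q\le T_q^q$, we have $\mathbf E\|L\|_q\le4T_q$.*

**Proof:** A convex function of a nonnegative linear form is supermodular, which gives part 2.

For part 1, let $\prec_i$ now denote the given orders, and write
$$g(C_j)=\sum_i\mathbf 1[j\in S_i]\cdot g\Big(p_{i,j}+\sum_{k\in S_i,\ k\prec_ij}p_{i,k}\Big).$$
Each summand is supermodular in $S_i$. Its second differences involving $j$ are nonnegative because $g$ is nondecreasing, and the others are nonnegative because $g$ is convex.

For part 3, let $Y_i$ be the largest size of a job assigned to $i$. Then $\|L\|_q\le2\|t\|_q+2\|Y\|_q$ by Theorem 1.1(a). Jensen's inequality gives $\mathbf E\|Y\|_q\le(\sum_{i,j}x_{i,j}p_{i,j}^q)^{1/q}\le T_q$. □

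Since the negative of a submodular function is supermodular, the rounding also applies to maximization.

**Corollary 4.2** *Suppose each machine has a nonnegative monotone submodular utility $u_i$, given by a value oracle, and some schedule has makespan at most $T$. Let $OPT$ be the maximum of $\sum_iu_i(S_i)$ over such schedules. For fixed $\epsilon>0$, we can in randomized polynomial time assign all jobs with makespan at most $4T$ and expected utility at least $(1-1/e-\epsilon)OPT$.*

**Proof:** Let $Q$ be the polytope of fractional assignments with $t_i\le T$ and with $x_{i,j}=0$ whenever $p_{i,j}>T$. We use the continuous greedy algorithm [5]. Given a monotone submodular function and a down-closed polytope over which linear optimization is efficient, it finds a point whose expected multilinear value is at least $1-1/e-\epsilon$ times the best integral value.

Apply it to $\sum_iu_i$ over the down-closure of $Q$. Raise the result to a point $x\in Q$ that dominates it coordinate-wise; by monotonicity, this does not lower the value. Now run CleanRound and apply (1) to each $-u_i$. □

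## 5 Limits of Negatively Dependent Rounding

Our first bound needs only pairwise correlations.

**Theorem 5.1** *For every $\beta<5/2$, there is a fractional assignment on three machines, with $t_i,P_i\le1$, and there are jobs $a\neq b$, with the following property. Every random assignment with marginals $x$ and makespan always at most $\beta$ has $\Pr[a,b\in S_1]>x_{1,a}x_{1,b}$.*

**Proof:** Choose $\eta\in(0,1/2)$ with $\beta<2+\eta$, and $\delta>0$ with $2\eta+2\delta<1$. The table lists the pairs $(p_{i,j},x_{i,j})$; blank entries have $x_{i,j}=0$.

| job | machine 1 | machine 2 | machine 3 |
|---|---|---|---|
| $a$ | $(1,\ \delta)$ | | $(1,\ 1-\delta)$ |
| $z$ | $(1,\ 1-\eta-2\delta)$ | $(1,\ \eta+2\delta)$ | |
| $b$ | $(\delta,\ 2\eta+2\delta)$ | $(1,\ 1-2\eta-2\delta)$ | |
| $c_1$ | $(\eta,\ 1)$ | | |
| $c_2$ | | $(\eta,\ 1)$ | |

We have $t_1=1-\delta+\delta(2\eta+2\delta)<1$, $t_2=1$ and $t_3<1$. Machines 1 and 2 always hold a job of size $\eta$, so neither can receive two jobs of size one. If $a$ is on machine 1, then $z$ must be on machine 2, and therefore $b$ must be on machine 1. Thus $\Pr[a,b\in S_1]=x_{1,a}>x_{1,a}x_{1,b}$. □

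Give $a$ and $b$ weight one in this instance, and the other jobs weight zero. Then $\Phi_1(x)=\delta x_{1,a}x_{1,b}$. Every marginal-preserving rounding of makespan at most $2$ strictly increases $\Phi_1$ in expectation, so no such rounding satisfies Lemma 3.1 of [14].

We next show that the multiplicative slack in Theorem 1.1 cannot be removed.

**Theorem 5.2** *For every integer $D\ge1$, there is a fractional assignment on $2^{18D}+1$ machines, with $P_i\le1$, such that every NSD rounding has $L_i>t_i+\sqrt D/20$ for some $i$ with positive probability.*

**Proof:** Let $k=64^{3D}$, and take machines $0,1,\dots,k$. For each $1\le i\le k$ and $1\le s\le D$ there is a job $u=(i,s)$, split evenly between machines $i$ and $0$. It has size $1$ on machine $i$ and size $q_u=8^{-s}$ on machine $0$.

Suppose an NSD rounding always has $L_i\le t_i+\Delta$ for all $i$, where $\Delta=\sqrt D/20$. Let $\xi_u=1$ if $u$ goes to machine $0$, and $\xi_u=-1$ otherwise. Applying (1) on machine $0$ gives $c_{uv}:=-\mathbf E[\xi_u\xi_v]\ge0$ for $u\ne v$.

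We first record a moment bound. Let $Z=\pm\sum_ua_u\xi_u$ with all $a_u\ge0$, and suppose that $Z\le2\Delta$ always. Since $Z$ has mean zero, $\mathbf E|Z|\le4\Delta$. By (1), $\mathbf E[Z^4]$ is at most its value for independent signs, which is at most $3(\sum_ua_u^2)^2$. Hölder's inequality now gives
$$(\mathbf E[Z^2])^3\le(\mathbf E|Z|)^2\,\mathbf E[Z^4]\le48\Delta^2\Big(\sum_ua_u^2\Big)^2\le\frac D8\Big(\sum_ua_u^2\Big)^2.\tag{2}$$

For $i\ge1$, apply (2) to $2(L_i-t_i)=-\sum_s\xi_{(i,s)}$. Its second moment is then at most $D/2$, and so
$$\sum_{s<s'}c_{(i,s),(i,s')}\ge D/4.\tag{3}$$

Now let $Z=2(L_0-t_0)=\sum_uq_u\xi_u$ and $V=\sum_u\xi_u/q_u$. Two jobs of the same machine $i\ge1$ have $q$-values differing by a factor of at least $8$. Summing over unordered pairs and using (3),
$$\mathbf E[ZV]=kD-\sum_{\{u,v\}}c_{uv}\Big(\frac{q_u}{q_v}+\frac{q_v}{q_u}\Big)\le kD-8\cdot\frac{kD}4=-kD.$$
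Since all $c_{uv}\ge0$, we also have $\mathbf E[V^2]\le kD\cdot64^D$. The Cauchy–Schwarz inequality gives $\mathbf E[Z^2]\ge kD\cdot64^{-D}$, so $(\mathbf E[Z^2])^3\ge k^2D^3$.

On the other hand, $\sum_uq_u^2\le k$, so (2) gives $(\mathbf E[Z^2])^3\le k^2D/8$. This is a contradiction. □

## 6 Conclusions

Independent rounding can be matched on all supermodular machine costs at once, with makespan at most four times the fractional target. The best possible constant lies between $5/2$ and $4$. Our algorithm leaves one uncontrolled job per machine in each of its two phases, and a way to share that allowance between the phases would give $3$. We also do not know whether $K(\epsilon)$ can be made polynomial in $1/\epsilon$.

The pair $(3/2,2)$ for weighted completion time and makespan remains open. By Theorem 5.1, a rounding that achieves it for arbitrary fractional assignments must either change the marginals or tolerate some positive correlation.

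## Appendix

## A Proof of the Decomposition Lemma

Viewing two-machine jobs as edges to be oriented is standard in graph balancing [9]. Pairing edges at each vertex to form alternating paths is also standard; see, e.g., [8, 13]. Pairing edges of similar size would give nearly balanced trails, but a trail may visit a machine several times, and its direction is then not clean. We obtain simple pieces using the sunflower lemma of Erdős and Rado [10]:

> Any family of more than $s!(k-1)^s$ distinct sets of size $s$ contains $k$ sets whose pairwise intersections are all equal.

Its usual greedy proof finds these sets in polynomial time for fixed $s$ and $k$.

**Proof: (For Lemma 2.4)** We fix the following parameters. Let $\eta=\delta/4$, let $\rho$ be the smallest integer with $(3/4)^\rho\le\eta$, and let $L=2^{\rho+1}$. Let $R$ be the smallest positive even integer with
$$8(1+\eta)^{-R}/\eta\le\eta/\rho.\tag{4}$$
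Set $k=2LR$ and $D=(2L+1)!\,k^{2L+1}$. Thus $D=2^{\mathrm{poly}(1/\delta)}$.

An incidence $(v,e)$ of positive size has *class* $c\in\{0,1,\dots\}$ if
$$P_v(1+\eta)^{-c-1}<p_{v,e}\le P_v(1+\eta)^{-c}.$$
We will *write off* some incidences, which changes their class to $\infty$. Incidences of size zero are written off at the start. A *port* is a pair $(v,c)$ with $c$ finite.

We maintain a partition of the edges into pieces with the following invariant: *if a piece has two edges at a vertex, the two incidences have the same class.* So a piece has a well-defined class at each of its vertices. An end of a path is *open* if its class is finite, and it then lies at a port. We start with the partition into single edges and perform $\rho$ rounds. Each round at most doubles the maximum number of vertices on a path, so no path ever has more than $L$ vertices.

**One round.** Assign each path that has an open end to the port of one such end. We can do this so that a port with $o$ open ends receives at least $(o-1)/2$ paths. Indeed, paths with two open ends form a multigraph on the ports, and we orient it so that in-degree and out-degree differ by at most one everywhere.

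Consider the paths assigned to a port $(v,c)$. Represent each by the set consisting of its vertices $u$ and the pairs $(u,\text{its class at }u)$. Pad each set to size $2L+1$ with elements used by no other set. While more than $D$ paths remain unprocessed, the sunflower lemma gives $k$ of them whose sets have equal pairwise intersections. We process these $k$ paths as follows, and do not use them again in this round.

Any vertex $u$ that lies on two of the $k$ paths lies on all of them. Their classes at $u$ are either all equal or pairwise distinct. In the second case, call $u$ *mixed*. There are at most $L$ mixed vertices, and $v$ is not one of them.

At each mixed vertex, set aside the $R$ paths of smallest class. Set aside further paths until exactly $LR=k/2$ remain, and call these *retained*. Paths that were set aside stay unchanged. Write off all incidences of retained paths at mixed vertices. Any two retained paths now have the same class at every common vertex.

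Pair the retained paths arbitrarily, and join each pair at $v$ to form a trail. By repeatedly removing a simple cycle, split the trail into simple cycles and at most one simple path between its two ends. All incidences of the trail at any one vertex have the same class, so the invariant is preserved. The two open ends at $(v,c)$ disappear, and no port gains an open end.

**Open ends.** Each sunflower removes at least $k/2$ open ends at its port. So a port with $o$ open ends at the start of a round ends it with at most
$$o-\frac12\Big(\frac{o-1}2-D\Big)\le\frac34o+D.$$
If $(v,c)$ initially has $n_{v,c}$ incidences, it finally has at most $\eta n_{v,c}+4D$ open ends. The total size of the final open ends at $v$ is therefore at most
$$\sum_{c\ge0}(\eta n_{v,c}+4D)P_v(1+\eta)^{-c}\le2\eta W_v+\frac{8D}\eta P_v.\tag{5}$$

**Written-off incidences.** Consider a sunflower and one of its mixed vertices $u$. Let $c_0$ be the smallest class of its paths at $u$, which is finite. Let $s$ be the size of an incidence at $u$ of the path with that class, so that $s>P_u(1+\eta)^{-c_0-1}$.

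The retained paths have distinct classes at $u$, all at least $c_0+R$, and each has at most two incidences there. By (4), the size newly written off at $u$ is at most
$$2\sum_{c\ge c_0+R}P_u(1+\eta)^{-c}\le\frac{8(1+\eta)^{-R}}\eta\,s\le\frac\eta\rho\,s.$$
Charge this to the incidence of size $s$. A path belongs to at most one sunflower in each round, so each incidence is charged at most $\rho$ times. Hence the total size written off at $u$ is at most $\eta W_u$.

**Total imbalance.** Two incidences of the same finite class differ in size by at most $\eta$ times the smaller. Such pairs contribute at most $\eta W_v$ to the imbalance at $v$. Written-off incidences contribute at most $\eta W_v$, and open ends contribute at most (5). The total is at most $4\eta W_v+(8D/\eta)P_v$, which proves the lemma with $K_\delta=32D/\delta$. □
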